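# Out-of-sample error of least-squares regression on an MCMC design: an exact oracle inequality for arbitrary bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Gobet and Moulines bounded the error of a least-squares regression whose design is the path of a Markov chain, the error being measured along that path. We extend their bound to the error integrated against the invariant distribution, with the squared loss clipped at an arbitrary level $b^2$. The estimator is unchanged and the $L$ basis functions remain arbitrary. The approximation error keeps the constant one, and the noise term is only multiplied by $1+\eta$. For a stationary chain of length $M$, the single new term is of order $b^2\tau L/M$, where $\tau$ is the relaxation time. It has no logarithmic factor, and we show that no estimator can avoid it. The proof lifts the coefficient vectors to polynomials of degree $L$, which reduces a uniform bound over the regression space to one matrix concentration inequality.

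KEYWORDS: least-squares regression, MCMC design, oracle inequality, spectral gap, nested simulation

AMS CLASSIFICATION: 65C40, 62G08, 60J05

## 1 Introduction

**Statement of the problem.** We want to learn $\phi_\star(x)=\mathbb E[R\mid X=x]$ when the law $\mu$ of $X$ is accessible only through a Markov chain Monte Carlo (MCMC) sampler. The procedure of Fort, Gobet and Moulines [FGM17] runs a chain $X^{(1)},\dots,X^{(M)}$ with kernel $\mathsf P$, initial law $\xi$ and invariant law $\mu$. It draws one response at each state and fits $L$ basis functions by least squares.

Let $\widehat\phi_M$ be the fitted function, $\psi_\star$ the best $L_2(\mu)$ approximation of $\phi_\star$ in the span $\mathcal F$ of the basis, and $\sigma^2$ a bound on the conditional variance of $R$. Their main result [FGM17, Theorem 1] is

$$
\Delta_M:=\mathbb E\Big[\frac1M\sum_{m=1}^M(\widehat\phi_M-\phi_\star)^2(X^{(m)})\Big]\le \frac{\sigma^2L}{M}+|\psi_\star-\phi_\star|^2_{L_2(\mu)}+\frac{C_{\mathsf P}}M\sum_{m=1}^M\rho(m),\tag{1.1}
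$$

where $C_{\mathsf P}\rho(m)$ bounds $|(\xi\mathsf P^m-\mu)[(\psi_\star-\phi_\star)^2]|$.

This inequality holds for any basis, but it concerns only the visited points. If $\sigma=0$ and $\phi_\star\in\mathcal F$, then $\Delta_M=0$ even when the chain never moves. Our aim is to control the error under $\mu$ with the same freedom in the basis. For a stationary chain with relaxation time $\tau$, we prove that for all $b>0$ and $\eta\in(0,1]$,

$$
\mathbb E\int\big\{(\widehat\phi_M-\phi_\star)^2\wedge b^2\big\}\,\mathrm d\mu\le(1+\eta)\frac{\sigma^2L}M+|\psi_\star-\phi_\star|^2_{L_2(\mu)}+C_\eta\frac{b^2\tau L}{M},\tag{1.2}
$$

where $C_\eta$ depends only on $\eta$. If $\phi_\star$ takes values in an interval of length $b$, this bounds the $L_2(\mu)$ risk of $\widehat\phi_M$ truncated to that interval. Theorem 1 also covers arbitrary initial laws and chains without a spectral gap.

**Applications.** In nested risk computations, $\mu$ is the law of market scenarios conditioned on a rare event, and $\phi_\star$ is the value of a portfolio. One wants quantities such as

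$$\mathcal I:=\int f(x,\phi_\star(x))\,\mu(\mathrm dx).\tag{1.3}$$

The bound (1.1) justifies averaging $f(\cdot,\widehat\phi_M)$ over the training scenarios. The bound (1.2) justifies using the fitted function on new scenarios, for which no response has been simulated.

**Literature background and our contributions.** For an i.i.d. design, [GKKW02, Theorem 11.3] bounds the risk of truncated least squares with a factor $8$ on the approximation error and a remainder of order $L\log(M)/M$. Mourtada, Vaškevičius and Zhivotovskiy [MVZ21, Theorem 1], following [FW02], removed both the factor and the logarithm. Theirs is the closest result to (1.2). Its proof is a leave-one-out argument, which needs an exchangeable sample.

For dependent designs, Barrera and Gobet [BG21] address the out-of-sample extension of (1.1) by transferring entropy bounds to $\beta$-mixing samples through blocking. They allow non-linear classes, which we do not consider. For linear spaces, their method keeps the logarithm and replaces $M$ by the number of blocks.

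Other works require conditions on the regression space or on the dynamics. In [ZT22, ZTPM23, ZTPM24], the mixing time is moved to higher-order terms, under moment or norm comparison assumptions on the class and for large enough samples. Lower bounds in terms of the mixing time, and stochastic gradient methods, are studied in [BJNNW20]. Kernel ridge regression is treated in [KBVR26] under a spectral gap, together with contraction, source and capacity conditions.

To our knowledge, (1.2) is the first bound of the strength of [MVZ21, Theorem 1] for a Markov design. It has the following properties.

- It holds for every basis, every $\mu$ and every $M$, with no small-ball, moment comparison or invertibility condition.
- The approximation error has the constant one, and the noise term does not involve the chain.
- The remainder involves only the relaxation time and is minimax optimal in $(\sigma,b,\tau,L,M)$.

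The last point is the main difficulty. A spectral gap provides neither exchangeability nor a quantitative coupling with independent variables. For the Gaussian sampler of [FGM17] on a half-space, $\tau$ is bounded independently of the dimension, whereas each $\beta$-mixing coefficient tends to one as the dimension grows (Section 3). We use instead a polynomial lifting (Lemma 5), which we believe to be new. The known tools that enter the proofs are credited where they are used.

The results are stated in Section 2, applied in Section 3 and proved in Section 4. Appendix A contains a matrix concentration inequality.

## 2 Algorithm and convergence results

Let $\mu$ be a probability measure on a Borel set $\mathcal A\subset\mathbb R^d$, and let $\mathsf P$ be a Markov kernel on $\mathcal A$ with $\mu\mathsf P=\mu$. The conditional law of $R$ given $X=x$ is $\mathsf Q(x,\cdot)$, with mean $\phi_\star(x)$. The functions $\phi_\star,\phi_1,\dots,\phi_L$ are measurable and square integrable under $\mu$. We set

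$$\underline\phi:=(\phi_1,\dots,\phi_L)',\qquad h_\alpha:=\langle\alpha;\underline\phi\rangle,\qquad\mathcal F:=\{h_\alpha:\alpha\in\mathbb R^L\}.$$

We write $\nu(g)=\int g\,\mathrm d\nu$ and $\|\nu-\nu'\|_{\rm TV}=\sup_B|\nu(B)-\nu'(B)|$. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_{\max}$ is the largest eigenvalue.

### 2.1 Algorithm

We study the regression stage of [FGM17, Algorithm 1].

> **Algorithm 1.**
> 1. Draw $X^{(0)}\sim\xi$, then $X^{(m)}\sim\mathsf P(X^{(m-1)},\cdot)$ for $m=1,\dots,M$.
> 2. Given the path, draw independent responses $R^{(m)}\sim\mathsf Q(X^{(m)},\cdot)$.
> 3. Return any measurably chosen minimizer $\widehat\phi_M$ of $\sum_{m=1}^M(R^{(m)}-h(X^{(m)}))^2$ over $h\in\mathcal F$.

Let $\mu_M:=M^{-1}\sum_{m=1}^M\delta_{X^{(m)}}$. The *relaxation time* of $\mathsf P$ is

$$\tau:=\inf\Big\{k\ge1:\ |\mathsf P^kg|_{L_2(\mu)}\le\tfrac12|g|_{L_2(\mu)}\ \text{ for all }g\in L_2(\mu)\text{ with }\mu(g)=0\Big\}.$$

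It may be infinite, and it equals $1$ for an i.i.d. design. Reversibility is not assumed. To cover all chains and all initial laws, we also define

$$\beta(k):=\int\|\mathsf P^k(x,\cdot)-\mu\|_{\rm TV}\,\mu(\mathrm dx),\qquad\gamma(m):=\|\xi\mathsf P^m-\mu\|_{\rm TV},$$

$$\Gamma_M:=\min\Big\{\frac{\tau L}M,\ \inf_{k\ge1}\Big(\frac{kL}M+\beta(k)\Big)\Big\},\qquad\bar\gamma_M:=\frac1M\sum_{m=1}^M\gamma(m).$$

Thus $\Gamma_M\le\tau L/M$, and $\bar\gamma_M=0$ when $\xi=\mu$.

### 2.2 Convergence results for the estimation of $\phi_\star$

**Theorem 1.** *Assume that $\sigma^2:=\sup_{x\in\mathcal A}\int(r-\phi_\star(x))^2\,\mathsf Q(x,\mathrm dr)<\infty$. For $b>0$, set*

$$\Delta^{\rm out}_M(b):=\mathbb E\int\big\{(\widehat\phi_M-\phi_\star)^2\wedge b^2\big\}\,\mathrm d\mu .$$

*Then for all $M\ge1$ and $\eta\in(0,1]$, with $C_\eta:=5\cdot10^4\,\eta^{-1}\log(e/\eta)$,*

$$
\Delta^{\rm out}_M(b)\le(1+\eta)\frac{\sigma^2L}M+\inf_{\psi\in\mathcal F}\frac1M\sum_{m=1}^M\xi\mathsf P^m[(\psi-\phi_\star)^2]+b^2\big(C_\eta\Gamma_M+78\,\bar\gamma_M\big).\tag{2.1}
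$$

*Moreover,*

$$\Delta^{\rm out}_M(b)\le8\Delta_M+b^2\big(400\,\Gamma_M+8\,\bar\gamma_M\big).\tag{2.2}$$

*Proof.* See Section 4.1. □

The three terms in (2.1) compare with (1.1) as follows.

a) The first is the noise term of (1.1), up to the factor $1+\eta$.

b) The choice $\psi=\psi_\star$ shows that the second is at most the sum of the last two terms of (1.1).

c) The third accounts for the part of the space that the chain has not explored.

The numerical constants are not optimized, and for i.i.d. designs those of [MVZ21] are much smaller. Some clipping is necessary, since no $\mathcal F$-valued estimator has a small distribution-free excess risk for the unclipped loss [MVZ21, Section 2].

For bounded $\phi_\star$ we obtain a bound on the usual $L_2(\mu)$ risk. After a burn-in, this bound no longer involves the constant $C_{\mathsf P}$, which depends on the unknown $\psi_\star$.

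**Corollary 2.** *Assume in addition that $\phi_\star$ takes values in a closed interval of length $b$. Run Algorithm 1 after $m_0\ge0$ burn-in steps, that is, with initial law $\xi\mathsf P^{m_0}$. Let $\widetilde\phi_M(x)$ be the point of the interval closest to $\widehat\phi_M(x)$. Then*

$$\mathbb E\,|\widetilde\phi_M-\phi_\star|^2_{L_2(\mu)}\le(1+\eta)\frac{\sigma^2L}M+|\psi_\star-\phi_\star|^2_{L_2(\mu)}+b^2\big(C_\eta\Gamma_M+\gamma(m_0)\big).\tag{2.3}$$

*Proof.* See Section 4.2. □

Theorem 1 rests on the following comparison of $\mu$ and $\mu_M$, which is uniform over $\mathcal F$.

**Theorem 3.** *Assume that $\xi=\mu$ and $\tau<\infty$, and set*

$$\Theta_M:=\sup_{h\in\mathcal F}\big\{\mu(h^2\wedge1)-8\,\mu_M(h^2\wedge1)\big\}.$$

*Then for all $\epsilon>0$,*

$$\mathbb P(\Theta_M>\epsilon)\le2\cdot4^L\exp\Big(-\frac{M\epsilon}{64\,\tau}\Big),\qquad\text{and}\qquad\mathbb E[\Theta_M]\le200\,\frac{\tau L}M.\tag{2.4}$$

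*Proof.* See Section 4.3. □

Applied to $\mathcal F+\mathbb R\phi_\star$, Theorem 3 turns an in-sample bound for any $\mathcal F$-valued estimator, for instance a penalized or robust one, into a clipped out-of-sample bound. It does so in deviation as well as in expectation.

The remainder in (1.2) has the optimal order.

**Proposition 4.** *Let $L,M,T\ge1$ be integers, $\sigma\ge0$ and $b>0$. There exist a stationary reversible chain with $\tau\le T$ and $L$ basis functions such that every estimator $\check\phi$ satisfies*

$$\sup_{\phi_\star}\ \mathbb E\int\big\{(\check\phi-\phi_\star)^2\wedge b^2\big\}\,\mathrm d\mu\ \ge\ \frac1{500}\min\Big\{b^2,\ \frac{(\sigma^2+b^2T)L}M\Big\}.$$

*The supremum is over $\phi_\star\in\mathcal F$ with $|\phi_\star|\le b/2$, and $\mathsf Q(x,\cdot)=\mathcal N(\phi_\star(x),\sigma^2)$.*

*Proof.* See Section 4.4. □

Finally, $\tau$ is finite for every Hastings–Metropolis kernel satisfying the drift and minorization conditions of [FGM17, Proposition 2]. This is classical [RR97]. Such a kernel is reversible and satisfies $\|\mathsf P^m(x,\cdot)-\mu\|_{\rm TV}\le CV(x)\kappa^m$, with $\mu(V)<\infty$ and $\kappa\in(0,1)$. Hence $\mu(g\,\mathsf P^{2m}g)=O(\kappa^{2m})$ for bounded centered $g$, so the spectral measure of $g$ is carried by $[-\kappa,\kappa]$. By density, $\tau\le\lceil\log2/\log(1/\kappa)\rceil$.

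### 2.3 Convergence results for the estimation of $\mathcal I$

**Corollary 5.** *In the setting of Corollary 2, assume that $\tau<\infty$ and that*

*(i) $f$ is measurable and $C_f$-Lipschitz in its second variable,*

*(ii) $f(X,\phi_\star(X))$ has a finite variance $v$ when $X\sim\mu$.*

*Let $\bar X^{(1)},\dots,\bar X^{(M')}$ be a stationary chain with kernel $\mathsf P$, independent of the training data, and let $\widetilde{\mathcal I}:=\frac1{M'}\sum_{j=1}^{M'}f(\bar X^{(j)},\widetilde\phi_M(\bar X^{(j)}))$. Then*

$$\big(\mathbb E|\widetilde{\mathcal I}-\mathcal I|^2\big)^{1/2}\le C_f\big(\mathbb E|\widetilde\phi_M-\phi_\star|^2_{L_2(\mu)}\big)^{1/2}+2\sqrt{\tau v/M'},$$

*where the first term is controlled by (2.3).*

*Proof.* See Section 4.5. □

### 2.4 Asymptotic tuning of parameters

Suppose that $\tau<\infty$, that $\gamma(m)$ decays geometrically, and that the bases satisfy $|\psi_\star-\phi_\star|^2_{L_2(\mu)}=O(L^{-2p/d})$. The last condition holds for polynomials or splines when $\phi_\star$ is $p$-smooth on a cube containing $\mathcal A$. Take $m_0$ to be a large enough multiple of $\log M$, and $L\asymp(M/(\sigma^2+b^2\tau))^{d/(2p+d)}$. Corollary 2 gives

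$$\mathbb E|\widetilde\phi_M-\phi_\star|^2_{L_2(\mu)}=O\Big(\Big(\frac{\sigma^2+b^2\tau}M\Big)^{\frac{2p}{2p+d}}\Big).$$

This is the rate obtained for $\Delta_M$ in [FGM17, Section 2.4]. It now holds out of sample, without the hypothesis made there that $C_{\mathsf P}$ is uniform in the basis.

## 3 Application: Put options in a Gaussian rare-event regime

Let $Y\sim\mathcal N_d(0,I_d)$ drive the values of $d$ geometric Brownian motions at the risk horizon. The event that their geometric average falls below a threshold has the form $\{Y\in\mathcal A\}$, with

$$\mathcal A=\{y:\langle u;y\rangle\le y_\star\},\qquad|u|=1.$$

Let $\mu$ be the law of $Y$ given this event. The sampler of [GL15], used in [FGM17], proposes a point from $\mathcal N_d(\varrho x,(1-\varrho^2)I_d)$, with $\varrho\in(0,1)$, and accepts it if it lies in $\mathcal A$. Dimension-free spectral gaps for such proposals are known in other settings [HSV14]. Here the verification is direct.

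**Proposition 6.** *For this sampler, there exist $\tau_\star<\infty$ and $\bar r\in(0,1)$, depending only on $(\varrho,y_\star)$, such that $\tau\le\tau_\star$ and $\beta(k)\ge\bar r^{\,k}$ for all $d$ and $k$. For fixed $k$, $\beta(k)\to1$ as $d\to\infty$.*

*Proof.* See Section 4.6. □

Let $R$ be the payoff of a Put with strike $K$ on a basket of these assets. Since $0\le R\le K$, Corollary 2 applies with $b=K$ and $\sigma^2\le K^2/4$. With $\eta=1$, for every basis and every dimension,

$$\mathbb E|\widetilde\phi_M-\phi_\star|^2_{L_2(\mu)}\le|\psi_\star-\phi_\star|^2_{L_2(\mu)}+K^2\Big(\frac12+C_1\tau_\star\Big)\frac LM+K^2\gamma(m_0).$$

The blocking quantity $\inf_k(kL/M+\beta(k))$ cannot give this bound. By Proposition 6, it is at least of order $(L/M)\log(M/L)$ as $M/L\to\infty$. For fixed $L$ and $M$, its lower limit as $d\to\infty$ is at least $1$.

## 4 Proofs

When $\tau<\infty$ we write $n:=M/\tau$. In the proofs of Theorems 1 and 3, the relaxation time is used only through the following lemma, proved in Appendix A.

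**Lemma 1.** *Assume that $\xi=\mu$ and $\tau<\infty$.*

*(i) If $G$ is a measurable map into the real symmetric $r\times r$ matrices with $0\preceq G\preceq I_r$, then*

$$\mathbb E\exp\Big(\frac n8\,\lambda_{\max}\big(\tfrac12\mu(G)-\mu_M(G)\big)\Big)\le r.$$

*(ii) If $F$ is measurable and $|F|\le1/10$, then*

$$\mathbb E\exp\big(n\{(\mu-\mu_M)(F)-5\mu(F^2)\}\big)\le1.$$

All suprema over $\alpha\in\mathbb R^L$ below involve continuous functions of $\alpha$. They may therefore be restricted to $\mathbb Q^L$, and they are measurable.

### 4.1 Proof of Theorem 1

We use Theorem 3, whose proof does not depend on this subsection. We first replace the clipped loss by the smooth function

$$\Lambda(u):=\begin{cases}u^2,&|u|\le1,\\ 2-(2-|u|)^2,&1\le|u|\le2,\\ 2,&|u|\ge2.\end{cases}$$

It satisfies $u^2\wedge1\le\Lambda(u)\le u^2\wedge2$, and both $\Lambda$ and $\Lambda'$ are $2$-Lipschitz.

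The next lemma bounds an empirical process with a negative quadratic offset, in the spirit of [LRS15]. Its proof uses PAC-Bayesian Gaussian smoothing, as in [AC11, Oli16]. The smoothing covariance is built from an auxiliary Poisson sample. This allows us to apply the leverage identity of [FW02, MVZ21] to that sample instead of the chain.

**Lemma 2.** *Assume that $\xi=\mu$ and $\tau<\infty$. Let $g:\mathcal A\to\mathbb R$ be measurable, and set $\ell_\alpha:=\Lambda(g+h_\alpha)-\Lambda(g)$. Then*

$$\mathbb E\sup_{\alpha\in\mathbb R^L}\Big\{(\mu-\mu_M)(\ell_\alpha)-\mu_M\big((\eta h_\alpha^2)\wedge72\big)\Big\}\le C_\eta\frac{\tau L}M.$$

*Proof.* Fix $\delta>0$ and set

$$A:=\sqrt{72/\eta},\qquad\lambda:=\frac1{60A^2},\qquad N:=\lambda n,\qquad q_\alpha:=\mu\big((h_\alpha/A)^2\wedge1\big).$$

For a finite configuration $Z$ of points of $\mathcal A$, counted with multiplicity, define

$$S_Z:=\delta I_L+\sum_{z\in Z}\underline\phi(z)\underline\phi(z)',\qquad s_Z(x):=\underline\phi(x)'S_Z^{-1}\underline\phi(x),\qquad w_Z:=\frac{s_Z}{1+s_Z}.$$

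*Auxiliary laws.* We define laws for a pair $(Z,\theta)$. None of them depends on the chain.

- Under $\nu$, $Z$ is a Poisson process with intensity $N\mu$, and $\theta\sim\mathcal N_L(0,A^2S_Z^{-1})$ given $Z$.
- Under $\nu_\alpha$, $Z$ is a Poisson process with intensity $N\mathbf 1_{\{|h_\alpha|\le A\}}\mu$, and $\theta\sim\mathcal N_L(\alpha,S_Z^{-1})$ given $Z$.

The second Poisson law is the first one conditioned on an event of probability $\exp(-N\mu(|h_\alpha|>A))$. The chain rule and the formula for the relative entropy of Gaussian laws give

$$
\begin{aligned}
\mathrm{KL}(\nu_\alpha|\nu)&\le N\mu(|h_\alpha|>A)+L\log A+\frac{\delta|\alpha|^2+N\mu(h_\alpha^2\mathbf 1_{\{|h_\alpha|\le A\}})}{2A^2}\\
&\le Nq_\alpha+L\log A+\delta|\alpha|^2 .
\end{aligned}\tag{4.1}
$$

By the Sherman–Morrison formula, $w_Z(x)=\underline\phi(x)'(S_Z+\underline\phi(x)\underline\phi(x)')^{-1}\underline\phi(x)$. For a Poisson process with intensity $\zeta$ and a measurable $\Psi\ge0$, Mecke's formula [LP17, Theorem 4.1] states that $\mathbb E\sum_{z\in Z}\Psi(z,Z)=\int\mathbb E\Psi(x,Z+\delta_x)\,\zeta(\mathrm dx)$. Hence

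$$N\,\nu_\alpha\big[\mu(w_Z\mathbf 1_{\{|h_\alpha|\le A\}})\big]=\nu_\alpha\Big[\sum_{z\in Z}s_Z(z)\Big]=\nu_\alpha\big[\operatorname{Trace}(I_L-\delta S_Z^{-1})\big]\le L.$$

Since $w_Z\le1$, it follows that

$$\bar w_\alpha:=\nu_\alpha[\mu(w_Z)]\le L/N+q_\alpha.\tag{4.2}$$

*Smoothing.* Set $F_{Z,\theta}:=\ell_\theta-3w_Z$, so that $|F_{Z,\theta}|\le5$. Fix $x$. Under $\nu_\alpha$ and given $Z$, the variable $W:=h_\theta(x)-h_\alpha(x)$ is centered Gaussian with variance $s_Z(x)$. Since $\Lambda'$ is $2$-Lipschitz and $0\le\Lambda\le2$,

$$\big|\nu_\alpha[\ell_\theta(x)\mid Z]-\ell_\alpha(x)\big|\le s_Z(x)\wedge2\le3w_Z(x).$$

Thus $\ell_\alpha-6\nu_\alpha[w_Z]\le\nu_\alpha[F_{Z,\theta}]\le\ell_\alpha$ at every point of $\mathcal A$. Integrating the first inequality against $\mu$ and the second against $\mu_M$, we get

$$(\mu-\mu_M)(\ell_\alpha)\le\nu_\alpha\big[(\mu-\mu_M)(F_{Z,\theta})\big]+6\bar w_\alpha.\tag{4.3}$$

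We also have

$$|F_{Z,\theta}(x)|\le2(|h_\alpha(x)|\wedge1)+2(|W|\wedge1)+3w_Z(x)$$

and $\nu_\alpha[W^2\wedge1\mid Z]\le s_Z(x)\wedge1\le2w_Z(x)$. Therefore

$$\nu_\alpha\big[\mu(F_{Z,\theta}^2)\big]\le12\mu(h_\alpha^2\wedge1)+51\bar w_\alpha\le12A^2q_\alpha+51\bar w_\alpha.\tag{4.4}$$

*Change of measure.* Consider the bounded random variable

$$\Xi:=\log\nu\Big[\exp\Big(n\big\{\lambda(\mu-\mu_M)(F_{Z,\theta})-5\lambda^2\mu(F_{Z,\theta}^2)\big\}\Big)\Big].$$

As $|\lambda F_{Z,\theta}|\le1/10$, Lemma 1(ii) and Fubini's theorem give $\mathbb E[e^\Xi]\le1$. Hence $\mathbb E[\Xi]\le0$.

The Donsker–Varadhan inequality states that $\nu_\alpha[\Psi]\le\mathrm{KL}(\nu_\alpha|\nu)+\log\nu[e^\Psi]$ for bounded $\Psi$. With (4.1) and (4.4), it gives, simultaneously for all $\alpha$,

$$\nu_\alpha\big[(\mu-\mu_M)(F_{Z,\theta})\big]\le5\lambda(12A^2q_\alpha+51\bar w_\alpha)+q_\alpha+\frac{L\log A+\delta|\alpha|^2+\Xi}N.$$

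Here $60\lambda A^2=1$ and $255\lambda\le1$. Using (4.3) and then (4.2), we obtain

$$(\mu-\mu_M)(\ell_\alpha)\le9q_\alpha+\frac{L(7+\log A)+\delta|\alpha|^2+\Xi}N.$$

*Conclusion.* Since $h_\alpha/A\in\mathcal F$, the definition of $\Theta_M$ gives

$$9q_\alpha\le72\,\mu_M\big((h_\alpha/A)^2\wedge1\big)+9\Theta_M=\mu_M\big((\eta h_\alpha^2)\wedge72\big)+9\Theta_M.$$

Take the supremum over $\alpha$ in a ball centered at $0$, take expectations, and let $\delta\to0$. Then let the radius tend to infinity, using monotone convergence. By Theorem 3, the expectation in the statement is at most

$$\frac Ln\big\{1800+60A^2(7+\log A)\big\}=\frac Ln\Big\{1800+\frac{4320}\eta\Big(7+\frac12\log\frac{72}\eta\Big)\Big\}\le C_\eta\frac Ln.\qquad\square$$

Two standard couplings remove the assumptions $\xi=\mu$ and $\tau<\infty$.

**Lemma 3.** *For a probability measure $\nu$, let $\mathcal S(\nu):=\sup_i\{a_i-\nu(u_i)\}$. Here the index set is countable, the numbers $a_i$ are bounded, and the measurable functions $u_i$ take values in a common interval of length $\omega$. Let $c\ge\omega$. Assume that $\mathbb E\,\mathcal S(\mu_{M'})\le c\tau'L/M'$ for every length $M'$ and every stationary chain with invariant law $\mu$ and finite relaxation time $\tau'$. Then the chain of Algorithm 1 satisfies*

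$$\mathbb E\,\mathcal S(\mu_M)\le c\,\Gamma_M+\omega\bar\gamma_M.$$

*Proof.* The functional $\mathcal S$ is convex. Changing one point of a sample of size $M'$ changes its value by at most $\omega/M'$.

By the maximal coupling theorem [Gol79], the chain can be coupled with a stationary chain having the same kernel so that, for every $m$, the two differ at time $m$ with probability at most $\gamma(m)$. This costs $\omega\bar\gamma_M$, and we may now assume $\xi=\mu$. The bound $c\tau L/M$ then holds by assumption.

For the other bound, fix $k$ and split $\{1,\dots,M\}$ into its nonempty residue classes modulo $k$, of sizes $M_j$. The states $Y_1,Y_2,\dots$ in one class form a stationary chain with kernel $\mathsf P^k$. As in [Ber79], set $Y_1^*=Y_1$ and, given the past, draw $(Y_i,Y_i^*)$ from a maximal coupling of $\mathsf P^k(Y_{i-1},\cdot)$ and $\mu$.

The $Y_i^*$ are i.i.d. with law $\mu$, so their relaxation time is $1$, and $\mathbb P(Y_i\ne Y_i^*)\le\beta(k)$. The expected value of $\mathcal S$ on this class is therefore at most $cL/M_j+\omega\beta(k)$. By convexity with weights $M_j/M$, we get $\mathbb E\,\mathcal S(\mu_M)\le ckL/M+\omega\beta(k)$. □

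*Proof (of Theorem 1).* Dividing the responses by $b$, we may assume $b=1$.

For (2.2), apply Theorem 3 to the $L+1\le2L$ functions $\phi_1,\dots,\phi_L,\phi_\star$, and then Lemma 3 with $c=400$ and $\omega=8$. Evaluating the supremum at $h=\widehat\phi_M-\phi_\star$ gives the result.

For (2.1), fix $\psi\in\mathcal F$ and take $g:=\psi-\phi_\star$. Let $\mathcal S(\mu_M)$ be the supremum in Lemma 2. The functions $\ell_\alpha+(\eta h_\alpha^2)\wedge72$ take values in $[-2,74]$, so Lemmas 2 and 3 give

$$\mathbb E\,\mathcal S(\mu_M)\le C_\eta\Gamma_M+76\bar\gamma_M.$$

Since $0\le\Lambda\le2$, we also have $\mathbb E[(\mu-\mu_M)(\Lambda(g))]\le2\bar\gamma_M$. Evaluating the supremum at $h_\alpha=\widehat\phi_M-\psi$ yields

$$\mu\big(\Lambda(\widehat\phi_M-\phi_\star)\big)\le\mu_M\big(\Lambda(\widehat\phi_M-\phi_\star)\big)+\eta\,\mu_M\big((\widehat\phi_M-\psi)^2\big)+\mathcal S(\mu_M)+(\mu-\mu_M)(\Lambda(g)).$$

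Using $u^2\wedge1\le\Lambda(u)\le u^2$, we deduce

$$\Delta_M^{\rm out}(1)\le\mathbb E\,\mu_M\big((\widehat\phi_M-\phi_\star)^2+\eta(\widehat\phi_M-\psi)^2\big)+C_\eta\Gamma_M+78\bar\gamma_M.\tag{4.5}$$

We finish with the projection argument used for (1.1), keeping the term that is discarded there. Identify functions with their vectors of values on the design. Let $\mathbf B$ be the orthogonal projector of $\mathbb R^M$ onto $\mathcal F$, and let $\Upsilon:=(R^{(m)}-\phi_\star(X^{(m)}))_m$. Then $\widehat\phi_M=\mathbf B\phi_\star+\mathbf B\Upsilon$.

Given the design, $\Upsilon$ is centered with covariance at most $\sigma^2I_M$, and $\mathbf B$ has rank at most $L$. The conditional expectation of $|\widehat\phi_M-\phi_\star|^2+\eta|\widehat\phi_M-\psi|^2$ is therefore at most

$$(1+\eta)\sigma^2L+|\mathbf B\phi_\star-\phi_\star|^2+\eta|\mathbf B\phi_\star-\psi|^2\le(1+\eta)\sigma^2L+|\psi-\phi_\star|^2,$$

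by the Pythagorean theorem and $\eta\le1$. Divide by $M$, insert this in (4.5), and take the infimum over $\psi$. □

### 4.2 Proof of Corollary 2

We have $|\widetilde\phi_M-\phi_\star|\le|\widehat\phi_M-\phi_\star|\wedge b$ pointwise. For a stationary chain, (2.1) thus gives (2.3) without the term $\gamma(m_0)$. In general, the law of the data is within total variation distance $\gamma(m_0)$ of the stationary one, and the loss lies in $[0,b^2]$. □

### 4.3 Proof of Theorem 3

Lemma 1(i) controls all quadratic forms $\langle e;G(\cdot)e\rangle$ at once, at the price of the dimension $r$. We shall bound the functions $h_\alpha^2\wedge1$ from below by such forms, with $r\le4^L$, while keeping on average half of a common lower bound on their means.

For a finite nonempty set $\mathcal H\subset\mathbb R^L$, let $r_k(\mathcal H)$ be the dimension of the space of restrictions to $\mathcal H$ of polynomials of degree at most $k$. The following is a weak form of Macaulay's bound on Hilbert functions [Mac27].

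**Lemma 4.** *We have $1\le r_L(\mathcal H)\le4^L$ and $r_L(\mathcal H)\le2\,r_{L-1}(\mathcal H)$.*

*Proof.* There are $\binom{2L}L\le4^L$ monomials of degree at most $L$, including the constant one. This proves the first claim.

Order the monomials by degree, and lexicographically within each degree. Call $a\in\mathbb N^L$ *standard* if the monomial $\alpha^a$, restricted to $\mathcal H$, is not a linear combination of smaller monomials. If $n_j$ is the number of standard indices of degree $j$, then $r_k(\mathcal H)=n_0+\dots+n_k$.

A multiple of a non-standard monomial is non-standard. So if $a$ is standard and $a_i\ge1$, lowering $a_i$ by one gives a standard index $a'$. The map $(a,i)\mapsto(a',i)$ is injective. With sums over standard indices, it follows that

$$j\,n_j=\sum_{\deg a=j}\ \sum_{i=1}^La_i\le\sum_{\deg a'=j-1}\ \sum_{i=1}^L(a_i'+1)=(j-1+L)\,n_{j-1}.$$

Summing over $j=1,\dots,L$ gives $Ln_L\le L(n_0+\dots+n_{L-1})$. □

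**Lemma 5.** *Let $\pi$ be a finitely supported probability on $\mathbb R^L$ such that $\mu(h_\alpha^2\wedge1)\ge\epsilon$ for all $\alpha$ in its support. There exist an integer $r\ge1$, a subset $\mathcal H_0$ of the support, unit vectors $(e_\alpha)_{\alpha\in\mathcal H_0}$ in $\mathbb R^r$, and a measurable map $G$ into the symmetric $r\times r$ matrices with $0\preceq G\preceq I_r$, such that*

*(i) $\pi(\mathcal H_0)\ge r\,4^{-L}$;*

*(ii) $\langle e_\alpha;G(x)e_\alpha\rangle\le h_\alpha(x)^2\wedge1$ for all $x\in\mathcal A$ and $\alpha\in\mathcal H_0$;*

*(iii) $\displaystyle\sum_{\alpha\in\mathcal H_0}\frac{\pi(\alpha)}{\pi(\mathcal H_0)}\langle e_\alpha;\mu(G)e_\alpha\rangle\ge\frac\epsilon2$.*

*Proof.* The first two steps put the vectors of monomials in radial isotropic position on a suitable subspace. This scaling is due to Barthe [Bar98] and Forster [For02]; see [DKT21] for the subspace version. We include the argument for completeness.

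*Choice of $\mathcal H_0$.* Among the nonempty subsets $\mathcal H$ of the support that maximize $\pi(\mathcal H)/r_L(\mathcal H)$, choose one, $\mathcal H_0$, that is minimal for inclusion. Set

$$r:=r_L(\mathcal H_0),\qquad c_\alpha:=r\,\pi(\alpha)/\pi(\mathcal H_0)>0.$$

Comparison with the whole support gives (i). By minimality,

$$\sum_{\alpha\in\mathcal H_0}c_\alpha=r,\qquad\sum_{\alpha\in\mathcal H}c_\alpha<r_L(\mathcal H)\quad\text{for }\emptyset\ne\mathcal H\subsetneq\mathcal H_0.\tag{4.6}$$

*Choice of weights.* Let $p_1,\dots,p_r$ be polynomials of degree at most $L$ whose restrictions to $\mathcal H_0$ are linearly independent, and set $v_\alpha:=(p_1(\alpha),\dots,p_r(\alpha))'$. For $\mathcal H\subset\mathcal H_0$, the family $(v_\alpha)_{\alpha\in\mathcal H}$ has rank $r_L(\mathcal H)$. For $s\in\mathbb R^{\mathcal H_0}$, define

$$\Psi(s):=\log\det\Big(\sum_\alpha e^{s_\alpha}v_\alpha v_\alpha'\Big)-\sum_\alpha c_\alpha s_\alpha.$$

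Given $s$, enumerate $\mathcal H_0$ so that $s_{\alpha_1}\ge\dots\ge s_{\alpha_J}$, and set $\mathcal G_j:=\{\alpha_1,\dots,\alpha_j\}$. The vectors $v_{\alpha_j}$ at which the rank increases form a basis of $\mathbb R^r$. Keep only this basis in the Cauchy–Binet expansion of the determinant and sum by parts. This gives

$$\Psi(s)\ge\sum_{j=1}^{J-1}\Big(r_L(\mathcal G_j)-\sum_{\alpha\in\mathcal G_j}c_\alpha\Big)(s_{\alpha_j}-s_{\alpha_{j+1}})-C,$$

where $C$ does not depend on $s$, because there are finitely many bases.

By (4.6), $\Psi(s)\ge c(\max s-\min s)-C$ for some $c>0$. Also, $\Psi$ is unchanged when a constant is added to all coordinates. Hence $\Psi$ has a minimizer $s$. Consider the following subspaces of the Euclidean space $\mathbb R^{\mathcal H_0}$:

$$\mathcal V:=\{(e^{s_\alpha/2}p(\alpha))_\alpha:\deg p\le L\},\qquad\mathcal W:=\{(e^{s_\alpha/2}p(\alpha))_\alpha:\deg p\le L-1\}.$$

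We have $\mathcal W\subset\mathcal V$, $\dim\mathcal V=r$ and, by Lemma 4, $\dim\mathcal W\ge r/2$. Let $P_{\mathcal V}$ and $P_{\mathcal W}$ be the orthogonal projectors. The equation $\nabla\Psi(s)=0$ reads

$$(P_{\mathcal V})_{\alpha\alpha}=e^{s_\alpha}v_\alpha'\Big(\sum_{\tilde\alpha}e^{s_{\tilde\alpha}}v_{\tilde\alpha}v_{\tilde\alpha}'\Big)^{-1}v_\alpha=c_\alpha.\tag{4.7}$$

*Construction of $G$.* For $x\in\mathcal A$, let $D_x$ be the diagonal matrix with entries $(h_\alpha(x))_{\alpha\in\mathcal H_0}$. The map $\alpha\mapsto h_\alpha(x)$ is linear, so $D_x\mathcal W\subset\mathcal V$. The matrix $D_xP_{\mathcal W}D_x$ is thus positive semidefinite with range in $\mathcal V$.

Define $G(x)$ by replacing each eigenvalue $t$ of $D_xP_{\mathcal W}D_x$ by $t\wedge1$. The matrix $G(x)$ is a continuous function of $\underline\phi(x)$. It vanishes on $\mathcal V^\perp$, so we may also regard it as an operator on $\mathcal V\simeq\mathbb R^r$.

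Let $e_\alpha$ be the column of $P_{\mathcal V}$ with index $\alpha$, divided by $\sqrt{c_\alpha}$. By (4.7), it is a unit vector of $\mathcal V$, and

$$\langle e_\alpha;G(x)e_\alpha\rangle=G(x)_{\alpha\alpha}/c_\alpha.\tag{4.8}$$

*Proof of (ii).* The left side of (4.8) is at most $1$. Since $G(x)\preceq D_xP_{\mathcal W}D_x$ and $P_{\mathcal W}\preceq P_{\mathcal V}$, we also have $G(x)_{\alpha\alpha}\le h_\alpha(x)^2c_\alpha$.

*Proof of (iii).* By (4.8), the sum in (iii) equals $r^{-1}\mu(\operatorname{Trace}G)$. Fix $x$. The matrices $D_xP_{\mathcal W}D_x$ and $P_{\mathcal W}D_x^2P_{\mathcal W}$ have the same nonzero eigenvalues. Let $(u_j)$ be an orthonormal basis of $\mathcal W$ made of eigenvectors of the second matrix. By concavity of $t\mapsto t\wedge1$,

$$
\begin{aligned}
\operatorname{Trace}G(x)&=\sum_j\Big\{\Big(\sum_\alpha u_j(\alpha)^2h_\alpha(x)^2\Big)\wedge1\Big\}\\
&\ge\sum_j\sum_\alpha u_j(\alpha)^2\big(h_\alpha(x)^2\wedge1\big)=\sum_\alpha(P_{\mathcal W})_{\alpha\alpha}\big(h_\alpha(x)^2\wedge1\big).
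\end{aligned}
$$

The weights $(P_{\mathcal W})_{\alpha\alpha}$ do not depend on $x$. Integration gives $\mu(\operatorname{Trace}G)\ge\epsilon\dim\mathcal W\ge\epsilon r/2$. □

*Proof (of Theorem 3).* We first show that, for every $\epsilon>0$,

$$\mathbb P\Big(\exists\alpha\in\mathbb Q^L:\ \mu(h_\alpha^2\wedge1)\ge\epsilon,\ \ \mu_M(h_\alpha^2\wedge1)\le\epsilon/8\Big)\le4^Le^{-n\epsilon/64}.\tag{4.9}$$

By monotone convergence, we may restrict $\alpha$ to a finite ordered subset of $\mathbb Q^L$. Let $\mathcal E$ be the corresponding event, and assume $\mathbb P(\mathcal E)>0$. On $\mathcal E$, let $\hat\alpha$ be the first index satisfying the two inequalities.

Apply Lemma 5 to the conditional law $\pi$ of $\hat\alpha$ given $\mathcal E$. The resulting objects depend on this law and not on the realized path, so Lemma 1(i) applies to $G$. Set

$$\mathcal E_0:=\mathcal E\cap\{\hat\alpha\in\mathcal H_0\},\qquad\mathcal T:=\lambda_{\max}\big(\tfrac12\mu(G)-\mu_M(G)\big).$$

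By Lemma 5(ii), on $\mathcal E_0$ we have

$$\mathcal T\ge\tfrac12\langle e_{\hat\alpha};\mu(G)e_{\hat\alpha}\rangle-\epsilon/8.$$

Given $\mathcal E_0$, the law of $\hat\alpha$ is $\pi(\cdot\mid\mathcal H_0)$. Lemma 5(iii) therefore gives $\mathbb E[\mathcal T\mid\mathcal E_0]\ge\epsilon/8$. By Lemma 1(i), Jensen's inequality and Lemma 5(i),

$$r\ge\mathbb E[e^{n\mathcal T/8}]\ge\mathbb P(\mathcal E_0)\,e^{n\epsilon/64}\ge\mathbb P(\mathcal E)\,r\,4^{-L}e^{n\epsilon/64}.$$

This proves (4.9).

If $\Theta_M>\epsilon$, some $\alpha\in\mathbb Q^L$ satisfies $\mu(h_\alpha^2\wedge1)>8\mu_M(h_\alpha^2\wedge1)+\epsilon$. Let $j:=\lfloor\mu(h_\alpha^2\wedge1)/\epsilon\rfloor\ge1$. The event in (4.9) then holds with $j\epsilon$ in place of $\epsilon$. Hence

$$\mathbb P(\Theta_M>\epsilon)\le4^L\sum_{j\ge1}e^{-jn\epsilon/64}.$$

This gives the tail bound in (2.4) when $e^{-n\epsilon/64}\le1/2$, and that bound is trivial otherwise. Integrating it,

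$$\mathbb E[\Theta_M]\le\frac{64}n(L\log4+\log2+1)\le\frac{200L}n.\qquad\square$$

### 4.4 Proof of Proposition 4

We use the standard hypercube method. Set

$$B:=b/2,\qquad p:=\frac14\min\Big\{\frac1L,\frac{\max(T,\sigma^2/B^2)}M\Big\}.$$

Take $\mathcal A=\{0,1,\dots,L\}$, with $\mu(\{\ell\})=p$ and $\phi_\ell=\mathbf 1_{\{\ell\}}$ for $\ell\ge1$. Let $\mathsf P(x,\cdot):=(1-1/T)\delta_x+\mu/T$. This kernel is reversible, and $\tau\le T$ because $(1-1/T)^T\le1/2$. Draw the values $\phi_\star(\ell)$, $\ell\ge1$, independently and uniformly in $\{-B,B\}$.

Let $N_\ell$ be the number of visits to $\ell$. If $T\ge\sigma^2/B^2$, then $\mathbb P(N_\ell\ge1)\le p+Mp/T\le1/2$. Otherwise, $\mathbb E[N_\ell]=Mp\le\sigma^2/(4B^2)$. In both cases, $\mathbb P(N_\ell B^2\le\sigma^2)\ge1/2$.

Condition on a design in this event and on the other signs. Any test of the sign of $\phi_\star(\ell)$ errs with probability at least $\Phi(-1)>0.15$, where $\Phi$ is the standard Gaussian distribution function. A wrong sign costs at least $B^2$ in clipped squared loss. The Bayes risk is therefore at least

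$$\frac{0.15}2LpB^2=\frac{0.15}8\min\Big\{B^2,\frac{\max(B^2T,\sigma^2)L}M\Big\}\ge\frac{0.15}{64}\min\Big\{b^2,\frac{(\sigma^2+b^2T)L}M\Big\}.\qquad\square$$

### 4.5 Proof of Corollary 5

Let $\bar{\mathcal I}$ be defined as $\widetilde{\mathcal I}$, with $\phi_\star$ in place of $\widetilde\phi_M$. By Jensen's inequality, (i) and independence,

$$\mathbb E|\widetilde{\mathcal I}-\bar{\mathcal I}|^2\le C_f^2\,\mathbb E|\widetilde\phi_M-\phi_\star|^2_{L_2(\mu)}.$$

The terms of $\bar{\mathcal I}$ have mean $\mathcal I$, and their covariance at lag $j$ is at most $2^{-\lfloor j/\tau\rfloor}v$. Hence $\mathbb E|\bar{\mathcal I}-\mathcal I|^2\le4\tau v/M'$. The triangle inequality in $L_2$ finishes the proof. □

### 4.6 Proof of Proposition 6

After a rotation, $\mathcal A=(-\infty,y_\star]\times\mathbb R^{d-1}$ and $\mu=\mu_1\otimes\mathcal N_{d-1}(0,I_{d-1})$. The rejection probability depends only on the first coordinate $y$, and equals

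$$r(y)=\Phi\big((\varrho y-y_\star)/\sqrt{1-\varrho^2}\big)\le r(y_\star)<1.$$

*Relaxation time.* We have $\mathsf P=\mathsf K\otimes\mathsf O+r\otimes I$. Here $\mathsf O$ is the Mehler operator, which multiplies Hermite polynomials of degree $j$ by $\varrho^j$. The operator $\mathsf K$ is the compression of the one-dimensional Mehler operator to the half-line, so it is nonnegative and compact. The sum $\mathsf P_1:=\mathsf K+r$ is the sampler in dimension one.

On the component of degree $j\ge1$, $\mathsf P$ acts as $\varrho^j\mathsf P_1+(1-\varrho^j)r$. The norm of this operator is at most $1-(1-\varrho)(1-r(y_\star))$.

On the component of degree $0$, $\mathsf P$ acts as the nonnegative operator $\mathsf P_1$. By Weyl's theorem, its essential spectrum lies in $[0,r(y_\star)]$. Its Dirichlet form vanishes only on constants, because the proposal density is positive. Its norm on centered functions is therefore less than $1$. Neither of these two bounds depends on $d$.

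*Mixing coefficients.* The chain stays at its starting point for $k$ steps with probability $r(y)^k$, and $\mu$ has no atom. Thus $\beta(k)\ge\mu_1(r^k)\ge\bar r^{\,k}$, with $\bar r:=\mu_1(r)$.

For the last claim, consider the set of pairs $(x,z)$ with $(d-1)^{-1}\sum_{i\ge2}x_iz_i>\varrho^k/2$. Given that $j\le k$ moves are accepted, the pairs $(X^{(0)}_i,X^{(k)}_i)_{i\ge2}$ of the stationary chain are i.i.d. standard Gaussian pairs with correlation $\varrho^j\ge\varrho^k$. By the law of large numbers, the probability of this set tends to $1$ under the law of $(X^{(0)},X^{(k)})$, and to $0$ under $\mu\otimes\mu$. Hence $\beta(k)\to1$. □

## A A matrix concentration inequality for Markov chains

Matrix Chernoff bounds for Markov chains are due to Garg, Lee, Song and Srivastava [GLSS18], and were extended to general state spaces in [NSW23]. We need a version in which the variance correction stays inside the largest eigenvalue. We derive it by their method, with an operator comparison in the manner of [LP04].

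### A.1 Statement and proof

We use the multivariate Golden–Thompson inequality [SBT17, Corollary 3.3], with $p=2$ and combined with Jensen's inequality. It states that there is a probability density $\beta_0$ on $\mathbb R$ such that, for all Hermitian matrices $H_1,\dots,H_k$,

$$\operatorname{Trace}\exp\Big(\sum_{m=1}^kH_m\Big)\le\int\beta_0(t)\,\Big\|\prod_{m=1}^ke^{(1+\mathrm it)H_m/2}\Big\|_{\rm F}^2\,\mathrm dt,\tag{A.1}$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

**Lemma 6.** *Assume that $\xi=\mu$ and $\tau<\infty$. Let $H$ be a measurable map into the real symmetric $r\times r$ matrices, with operator norm at most $1/4$ and $\mu(H+4H^2)\preceq0$. Then $\mathbb E\exp\big(n\lambda_{\max}(\mu_M(H))\big)\le r$.*

*Proof.* *Reduction.* Let $\Sigma_j$ be the sum of the $H(X^{(m)})$ over $m\equiv j\pmod\tau$. By convexity,

$$\exp\big(n\lambda_{\max}(\mu_M(H))\big)\le\frac1\tau\sum_{j=1}^\tau\operatorname{Trace}e^{\Sigma_j}.$$

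An empty class has $\operatorname{Trace}e^{\Sigma_j}=r$. By (A.1), it is enough to prove $\mathbb E\|W\|_{\rm F}^2\le r$ for $W:=\prod_{m=1}^ke^{(1+\mathrm it)H(Y_m)/2}$, where $t\in\mathbb R$, $k\ge1$, and $(Y_m)$ is a stationary chain with kernel $\mathsf P^\tau$.

*Operator form.* Set $J_\pm:=\frac12(H\otimes I\pm I\otimes H)$. These two matrices commute at each point. Let $\iota\in\mathbb R^{r^2}$ be the vectorization of $I_r$, so that $|\iota|^2=r$ and $\|W\|_{\rm F}^2=\iota'(W\otimes\overline W)\iota$.

On $L_2(\mu;\mathbb C^{r^2})$, let $\mathsf E$ be multiplication by $e^{J_+/2}$, and let $\mathsf U$ be multiplication by the unitary matrix $e^{\mathrm itJ_-}$. The kernel acts coordinatewise. By the Markov property,

$$\mathbb E\|W\|_{\rm F}^2=\big\langle\mathsf E\iota;\ \mathsf U(\mathsf E\mathsf P^\tau\mathsf E\,\mathsf U)^{k-1}\mathsf E\iota\big\rangle.$$

Let $\Pi g:=\mu(g)$ and $\mathsf S:=\Pi+2^{-1/2}(I-\Pi)$. Then $\mathsf S\iota=\iota$ and $\mathsf P^\tau=\mathsf S\mathsf C\mathsf S$, where $\mathsf C:=\Pi+2(\mathsf P^\tau-\Pi)$ is a contraction by the definition of $\tau$. Hence $\mathbb E\|W\|_{\rm F}^2\le r\|\mathsf E\mathsf S\|^{2k}$.

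*The bound $\|\mathsf E\mathsf S\|\le1$.* Set $V:=e^{J_+}-I$, so that $V\preceq\frac12I$. For $|u|\le1/4$, we have $e^u-1\le u+u^2$ and $|e^u-1|\le1.2|u|$. Also $J_+^2\preceq\frac12(H^2\otimes I+I\otimes H^2)$. The assumption on $H$ thus gives

$$\mu(V+2V^2)\preceq\mu(J_++4J_+^2)\preceq0.$$

Write $g=a+g_0$, with $a$ constant and $\mu(g_0)=0$. Since $2|\langle Va;g_0\rangle|\le2|Va|^2+\frac12|g_0|^2$,

$$\mu\langle g;Vg\rangle\le\langle a;\mu(V+2V^2)a\rangle+\|g_0\|^2\le\|g_0\|^2.$$

Therefore $\|\mathsf Eg\|^2=\|g\|^2+\mu\langle g;Vg\rangle\le|a|^2+2\|g_0\|^2=\|\mathsf S^{-1}g\|^2$. □

### A.2 Proof of Lemma 1

For (i), take $H:=\frac18(\frac12\mu(G)-G)$. Its norm is at most $1/8$, and

$$\mu(H)=-\tfrac1{16}\mu(G),\qquad\mu(H^2)=\tfrac1{64}\big(\mu(G^2)-\tfrac34\mu(G)^2\big)\preceq\tfrac1{64}\mu(G).$$

For (ii), set $v:=\mu(F^2)\le1/100$, and take $r=1$ and $H:=\mu(F)-F-5v$. Then

$$|H|\le\tfrac14,\qquad\mu(H)=-5v,\qquad\mu(H^2)\le v+25v^2\le\tfrac54v.$$

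Lemma 6 applies in both cases. □
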